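# Sharp Limits for the Alignment Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A model aligned from feedback learns about values through people, who can judge and report only so much. Cao (2025) modeled this loop as a cascade $U\to H\to Y$ and placed the true risk between a Fano floor and a PAC–Bayes ceiling. We improve both ends of that interval under the same hypotheses and prove matching bounds. The earlier capacity-explicit ceiling stays at least $\sqrt{\bar C/2}$ above the empirical risk at every sample size $m$. We replace this term by one that vanishes, of order $\bar C/\log m$ or smaller. We determine the worst-case width of the ceiling up to universal constants, and asymptotically with exact constants. For the floor we prove a two-stage Fano inequality that uses both capacities instead of their minimum. It gives the best achievable advantage over guessing within a universal factor, for all capacities and codebook sizes. For large codebooks we also find the exact term that replaces Fano's $\log 2$. One consequence is that any persistent generalization gap requires residual information linear in $m$.

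## 1 Introduction

Training on human feedback makes language models more useful (Ouyang et al., 2022), but it also produces systematic failures such as sycophancy (Sharma et al., 2024). Since human judgment has limited resources (Simon, 1955), one would like to know how much error those limits force and how much overfitting they permit.

Cao (2025) made the question precise. A latent value $U$ passes through a judgment $H$ to a report $Y$ in a context $S$. Let $\bar C$ be the average over contexts of the smaller of the two stage capacities. For a codebook of $M$ separated values, Cao's Alignment Performance Interval combines
$$
R(\pi)\ge(\varepsilon+\Delta)\Big(1-\frac{\bar C+\log2}{\log M}\Big)_+ \tag{1}
$$
with a PAC–Bayes bound. For the best prior, the expected KL term of that bound is at most $m\kappa+\rho$, where $\kappa=\bar C+I(U;S)$ and $\rho$ bounds the residual information $I(\mathcal D;\theta\mid U^m)$. The resulting allowance above the empirical risk is at least
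$$
\sqrt{\frac\kappa2+\frac{\rho}{2m}}. \tag{2}
$$

Both ends leave room. Expression (2) does not tend to zero, and it is vacuous once $\kappa\ge2$ nats. Bound (1) ignores the loss in the stronger of the two stages, and it is identically zero for binary preferences.

We prove the interval
$$
(\varepsilon+\Delta)\Big(1-\frac1M-\mathbb E\,A_M(C_{\rm cog},C_{\rm art})\Big)\ \le\ \mathbb E\,R(\pi_\theta)\ \le\ \mathbb E\,\widehat R_m(\theta)+\Gamma+\sqrt{\frac{\rho}{2m}},
$$
together with high-probability versions. The explicit function $A_M$ (Sec. 4) is at most $\sqrt{2C_{\rm cog}C_{\rm art}/\log(1+M)}$, and the floor is never below (1). The capacity term $\Gamma$ (Sec. 5) tends to zero uniformly in $M$.

Both ends are optimal in the worst case. The function $A_M$ is within a factor $36$ of the best possible one. For the ceiling, fix $\bar C>0$, let $N=\min\{m,M\}\to\infty$, and let $\rho=o(m)$. Then the largest possible expected generalization gap is
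$$
(1+o(1))\Big(\tau_{m,M}\,\frac{\bar C}{\log N}+\sqrt{\frac{\rho}{2m}}\Big),
$$
where $\tau_{m,M}\asymp\sqrt{N/m}$ is explicit (Sec. 6). When $m\ge M$, the ratio $\bar C/\log M$ from Fano's inequality therefore also sets the capacity term of the ceiling.

## 2 Related Work

**Capacity Limits on Alignment.** The model, the loss–index link, the canonical loss and the residual assumption are due to Cao (2025). We know of no sharper interval for this model. Mguni et al. (2026) pair an information floor with PAC–Bayes bounds for a two-step prompting channel. Their floor is stated through one end-to-end information constraint.

**Fano's Inequality and Cascades.** Under a single information constraint, the binary-divergence form of Fano's inequality is exact, since it is the rate–distortion function of a uniform source (Shannon, 1959). We take that form as the baseline to beat. Strong data processing inequalities quantify further loss when a channel is specified (Polyanskiy and Wu, 2017), whereas here only two mutual informations are known. Wyner (1975) and Haddadpour et al. (2017) study the information held by the middle variable of a chain whose end-to-end law is prescribed, including cascades of binary symmetric channels. We optimize over the end-to-end law for every $M$.

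**Soft Covering and Distribution Estimation.** Truncating a likelihood ratio and bounding the rest by its variance is the standard method of channel resolvability (Hayashi, 2006; Cuff, 2013). Han et al. (2015) showed that, over sources of entropy at most $\kappa$, the worst total variation error of the empirical distribution is asymptotic to $\kappa/\log m$. This is the noiseless, unbounded-alphabet case of our covering estimate, and our block construction adapts their extremal source. Block and Polyanskiy (2023) find a similar rate for approximate rejection sampling. Our covering lemma treats noisy channels and includes the codebook factor $\tau_{m,M}$, which is needed for sharpness across all ratios $M/m$.

**PAC–Bayes and Conditional Information.** We use the change-of-measure arguments of McAllester (1999) and Xu and Raginsky (2017). Tail bounds from mutual information appear in Bassily et al. (2018). Conditioning on auxiliary variables is also an established device (Steinke and Zakynthinou, 2020; Hafez-Kolahi et al., 2020). Zamani et al. (2026) transfer an information constraint from one variable to another at a per-sample entropy cost, analogous to the term $m\kappa$ above. We avoid such a cost by handling the latent values through covering.

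## 3 Problem Setup

We recall the model of Cao (2025). Spaces are standard Borel, maps are measurable, logarithms are natural, and $m,M\ge2$.

### 3.1 Channel, Task, and Codebook

**Definition 1 (Cascade and Capacities).** Given $(U,S)$, draw $H\sim p(h\mid u,s)$ and then $Y\sim p(y\mid h,s)$. The stage capacities are the suprema of the corresponding mutual informations over families of admissible kernels. We use only that
$$
I(U;H\mid S=s)\le C_{\rm cog}(s),\qquad I(H;Y\mid S=s)\le C_{\rm art}(s), \tag{3}
$$
with equality for singleton families. Put $\bar C=\mathbb E\min\{C_{\rm cog}(S),C_{\rm art}(S)\}$ and $\kappa=\bar C+I(U;S)$, and assume $\kappa<\infty$.

Write $Z=(Y,S)$. The chain rule and data processing give $I(U;Z)\le\kappa$. For a loss $\ell\in[0,1]$, a decoder $\pi$ has risk $R(\pi)=\mathbb E\,\ell(U,\pi(Z))$.

**Assumption 1 (Codebook Mixture).** There are $\varepsilon\ge0$, $\Delta>0$, pairs $(u^{(i)},a^{(i)})_{i\le M}$ and an index map $\phi$ with values in $[M]$ such that:

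- $\ell(u^{(i)},a^{(i)})\le\varepsilon$, and $\ell(u^{(j)},a^{(i)})\ge\varepsilon+\Delta$ for $j\ne i$;
- $\phi(a,s)\neq i$ implies $\ell(u^{(i)},a)\ge\varepsilon+\Delta$;
- $U=u^{(J)}$, where $J$ is uniform on $[M]$ and independent of $S$.

The prototypes are then distinct, so $U$ is uniform on $M$ points and $\kappa=\bar C$.

### 3.2 Learners and Residual Information

The pairs $(U_i,Z_i)_{i\le m}$ are i.i.d. A learner sees $\mathcal D=(Z_1,\dots,Z_m)$ and draws $\theta$ from a posterior $P=P(\cdot\mid\mathcal D)$. For an observable loss $\tilde\ell\in[0,1]$, put
$$
g_\theta(z)=\tilde\ell(z,\pi_\theta(z)),\qquad \widehat R_m(\theta)=\frac1m\sum_i g_\theta(Z_i),\qquad \mathrm{gap}(\theta)=\int g_\theta\,d\mu-\widehat R_m(\theta),
$$
where $\mu$ is the law of $Z$. The *canonical* loss $\tilde\ell(z,a)=\mathbb E[\ell(U,a)\mid Z=z]$ satisfies $\int g_\theta\,d\mu=R(\pi_\theta)$.

**Assumption 2 (Residual Information).** $I(\mathcal D;\theta\mid U^m)\le\rho$.

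### 3.3 Standard Tools

Let $\mathrm{kl}$ and $h_2$ denote binary divergence and entropy, and let $\psi(x)=x\log x-x+1$. We use the following facts.

- **Change of measure.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. For bounded $f$, equality holds when $dP\propto e^fdQ$.
- **Pinsker's inequality.** $\mathrm{TV}^2\le\mathrm{KL}/2$.
- **Hoeffding's lemma.** If $X\in[0,1]$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- **McDiarmid's inequality.** Suppose a function of $m$ independent variables changes by at most $1/m$ when one variable changes. Then it exceeds its mean by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.

We also use the elementary bound
$$
\mathrm{kl}(v\|w)\ge v\log(1/w)-\log2. \tag{4}
$$

## 4 Two-Stage Lower Bounds

We first reduce the floor to an extremal problem for Markov chains. We then solve that problem up to a constant factor, and to second order for large $M$.

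### 4.1 From Risk to Advantage

**Definition 2 (Optimal Advantage).** Let $V_M(c_1,c_2)$ be the supremum of $\Pr\{\hat J=J\}-1/M$ over Markov chains $J\to H\to\hat J$ with $J$ uniform on $[M]$, $\hat J\in[M]$, $I(J;H)\le c_1$ and $I(H;\hat J)\le c_2$.

Both informations are at most $\log M$, so in this section an infinite capacity may be replaced by $\log M$.

**Lemma 1 (Reduction).** Under Assumption 1, for every decoder and almost every $s$,
$$
\mathbb E[\ell(U,\pi(Z))\mid S=s]\ge(\varepsilon+\Delta)\Big(1-\frac1M-V_M\big(C_{\rm cog}(s),C_{\rm art}(s)\big)\Big).
$$
For 0–1 loss, the right side is the infimum over all decoders and all cascades obeying (3).

*Proof.* As in Cao (2025), set $\hat J=\phi(\pi(Z),S)$, so that $\ell(U,\pi(Z))\ge(\varepsilon+\Delta)\mathbf 1\{\hat J\ne J\}$. Given $S=s$, the chain $J\to H\to\hat J$ is feasible in Definition 2, by (3) and data processing. Conversely, every feasible chain is a cascade with $U=J$ and $Y=\hat J$. ∎

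### 4.2 A Two-Stage Fano Inequality

The sharp one-stage Fano bound on the advantage is
$$
F_M(c)=\max\big\{v\in[0,1-\tfrac1M]:\ \mathrm{kl}(\tfrac1M+v\,\|\,\tfrac1M)\le c\big\}.
$$
Put $\Lambda(\lambda)=\log\big(1+\frac2M(\cosh\lambda-1)\big)$ and $\sigma_M^2=\sup_{\lambda>0}2\Lambda(\lambda)/\lambda^2$. For example, $\sigma_2=1$. Define
$$
A_M(c_1,c_2)=\min\Big\{F_M(\min\{c_1,c_2\}),\ \ \sigma_M\sqrt{c_1c_2},\ \ \inf_{\beta>0}\frac{c_1+(\cosh\beta-1)\,c_2/M}{\beta}\Big\}. \tag{5}
$$

**Theorem 1 (Two-Stage Fano Inequality).** For all $M\ge2$ and $c_1,c_2\ge0$,
$$
\tfrac1{36}A_M(c_1,c_2)\le V_M(c_1,c_2)\le A_M(c_1,c_2).
$$
Moreover $\sigma_M^2\le2/\log(1+M)$, and for each $M$ the constant $\sigma_M$ in (5) cannot be reduced.

*Proof of the upper bounds.* Let $p$ and $q$ be the conditional laws of $J$ and $\hat J$ given $H$. Their means are the uniform law $\mathbf u$ and the law $\bar q$ of $\hat J$. Conditional independence gives
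$$
\Pr\{\hat J=J\}-\tfrac1M=\mathbb E\langle p-\mathbf u,\,q-\bar q\rangle. \tag{6}
$$
The constraints read $\mathbb E\,\mathrm{KL}(p\|\mathbf u)\le c_1$ and $\mathbb E\,\mathrm{KL}(q\|\bar q)\le c_2$.

The event $\{\hat J=J\}$ has probability $1/M$ under the product of the marginals. Data processing gives $\mathrm{kl}(\Pr\{\hat J=J\}\|1/M)\le I(J;\hat J)\le\min\{c_1,c_2\}$, which is the first entry of (5).

Now fix $H$ and put $d=\mathrm{TV}(q,\bar q)$. Let $i\neq k$ index a largest and a smallest coordinate of $p$. The positive and negative parts of $q-\bar q$ each have mass $d$, so $\langle p-\mathbf u,q-\bar q\rangle\le d\,(p_i-p_k)$. Change of measure with the function $\beta d\,(\mathbf 1_i-\mathbf 1_k)$ yields
$$
\beta\,\langle p-\mathbf u,q-\bar q\rangle\le\mathrm{KL}(p\|\mathbf u)+\Lambda(\beta d). \tag{7}
$$

Pinsker's inequality gives $\mathbb Ed^2\le c_2/2$. Using $\Lambda(\beta d)\le\sigma_M^2\beta^2d^2/2$ in (7), the advantage is at most $c_1/\beta+\sigma_M^2\beta c_2/4$. Optimizing over $\beta$ gives the second entry.

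The ratio $(\cosh\lambda-1)/\lambda^2$ is increasing and $d\le1$, so $\Lambda(\beta d)\le\frac2Md^2(\cosh\beta-1)$. Using this in (7) gives the third entry.

Finally, let $\lambda_0=\log(1+M)>1$, so that $\cosh\lambda_0-1\le M/2$. For $\lambda\le\lambda_0$, the same monotonicity gives $2\Lambda(\lambda)/\lambda^2\le2/\lambda_0^2\le 2/\lambda_0$. For $\lambda\ge\lambda_0$, the bound $\Lambda(\lambda)\le\lambda$ gives $2\Lambda(\lambda)/\lambda^2\le2/\lambda_0$. ∎

The matching constructions are in Appendix A.

**Remark 1 (Gain over One-Stage Fano).** Fix $M$ and let $c_1=c_2=c\to0$. Then $F_M(c)$ has order $\sqrt c$, while $V_M(c,c)\le\sigma_Mc$. Even the sharp one-stage inequality can therefore overestimate the advantage by an unbounded factor.

### 4.3 The Information Wall to Second Order

When the capacities are proportional to $\log M$, the leading term of (1) is correct. The next result identifies the following term.

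**Theorem 2 (Second-Order Wall).** Fix $\alpha_1,\alpha_2\in(0,1)$, and let $a$ and $b$ be their minimum and maximum. As $M\to\infty$,
$$
\frac1M+V_M(\alpha_1\log M,\alpha_2\log M)=a+\frac{\chi+o(1)}{\log M},
\qquad
\chi=\begin{cases}b\,h_2(a/b),&\alpha_1\le\alpha_2,\\ b\,h_2(a/b)+a\log(1/b),&\alpha_1>\alpha_2.\end{cases}
$$

The proof is in Appendix B.

**Remark 2 (What Replaces $\log2$).** In place of $\chi$, bound (1) has $\log2$ and sharp one-stage Fano has $h_2(a)$. We always have $\chi<h_2(a)$. Indeed, the larger of the two expressions equals $a\log\frac1a+(b-a)\log\frac b{b-a}$, which increases strictly in $b$ and reaches $h_2(a)$ at $b=1$. For equal capacities, $\chi=0$.

## 5 PAC–Bayes Upper Bounds

The ceiling comes from splitting the gap at the latent values. This section allows any source and any observable loss.

Let $\mu_u$ be the law of $Z$ given $U=u$. Since $g_\theta\in[0,1]$, every $\theta$ satisfies
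$$
\mathrm{gap}(\theta)\le T+G_\theta,\qquad T=\mathrm{TV}\Big(\mu,\frac1m\sum_i\mu_{U_i}\Big),\qquad G_\theta=\frac1m\sum_i\Big(\int g_\theta\,d\mu_{U_i}-g_\theta(Z_i)\Big). \tag{8}
$$
The term $T$ does not involve the learner, and we control it by capacity. We control $G_\theta$ by the residual information.

### 5.1 Capacity Control by Covering

For $\nu\in(0,1]$, define
$$
\tau(m,\nu)=\frac{\mathbb E\,|\mathrm{Bin}(m,\nu)-m\nu|}{2m\nu},\qquad \tau_{m,M}=\tau(m,1/M).
$$
With $N=\min\{m,M\}$, Appendix C shows that $\frac18\sqrt{N/m}\le\tau_{m,M}\le\sqrt{N/m}$.

Set $\tau=\tau_{m,M}$ if $U$ is uniform on $M$ points, and $\tau=1$ for any other source. Define
$$
\Gamma=\min\Big\{\tau,\ \inf_{t>1}\Big(\frac{\tau\kappa}{\log t}+\sqrt{\frac{t\kappa}{2m}}\Big)\Big\}. \tag{9}
$$

**Lemma 2 (Covering).** $\mathbb ET\le\Gamma$.

*Proof.* For integrable $f\ge0$, put $D(f)=\frac12\mathbb E\big|\frac1m\sum_if(U_i)-\mathbb Ef(U)\big|$. The functional $D$ is subadditive, and
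$$
D(f)\le\tfrac12\sqrt{\operatorname{Var}f(U)/m},\qquad D(f)\le\tau\,\mathbb Ef(U). \tag{10}
$$
The first bound is Cauchy–Schwarz. For $\tau=1$, the second is the triangle inequality. For uniform $U$ with empirical frequencies $\hat p_j$, it follows from
$$
D(f)\le\tfrac12\sum_jf(u^{(j)})\,\mathbb E|\hat p_j-\tfrac1M|=\tau_{m,M}\,\mathbb Ef(U).
$$

Since $I(U;Z)<\infty$, the joint law has a density $L(u,z)$ with respect to the product of its marginals. Write $\mathbb E_\otimes$ for expectation under that product. Then $\mathbb E_\otimes\psi(L)\le\kappa$, and $\mathbb EL(U,z)=1$ for almost every $z$. Hence
$$
\mathbb ET=\int D(L(\cdot,z))\,\mu(dz),
$$
which is at most $\tau$ by (10).

For $t>1$ and $x\ge0$,
$$
(x-t)_+\log t\le\psi(x),\qquad(\min\{x,t\}-1)^2\le2t\,\psi(x).
$$
The first inequality holds because $\psi\ge0$ and $\psi'\ge\log t$ beyond $t$. The second holds because $\psi(1)=\psi'(1)=0$, $\psi''\ge1/t$ on $(0,t]$, and $\psi$ increases beyond $t$.

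Split $L=(L-t)_++\min\{L,t\}$. Apply the second bound of (10) to the first piece and the variance bound to the other. Jensen's inequality then gives
$$
\mathbb ET\le\tau\,\mathbb E_\otimes(L-t)_++\frac12\sqrt{\frac{\mathbb E_\otimes(\min\{L,t\}-1)^2}{m}}\le\frac{\tau\kappa}{\log t}+\sqrt{\frac{t\kappa}{2m}}.\qquad∎
$$

### 5.2 Residual Control by a Latent Prior

Let $Q_{U^m}$ be any prior on $\theta$ that may depend on the latent values. Let $\mathbb Q$ be the law under which $(U^m,\mathcal D)$ has its true distribution and $\theta$ is then drawn from $Q_{U^m}$. Under $\mathbb Q$, given $(U^m,\theta)$, the $Z_i$ are independent with laws $\mu_{U_i}$. Hoeffding's lemma gives
$$
\mathbb E_{\mathbb Q}\,e^{\lambda G_\theta}\le e^{\lambda^2/(8m)}\qquad(\lambda\in\mathbb R). \tag{11}
$$

**Lemma 3 (Residual Term).** Under Assumption 2, let $\mathcal E$ be an event of probability $\eta>0$ determined by $(U^m,\mathcal D)$. Then
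$$
\mathbb E[G_\theta\mid\mathcal E]\le\omega(\eta):=\sqrt{\frac{\rho/\eta+\log(1/\eta)}{2m}}.
$$

*Proof.* Take $Q_{U^m}$ to be the true law of $\theta$ given $U^m$. Then $\mathbb E\,\mathrm{KL}(P\|Q_{U^m})=I(\mathcal D;\theta\mid U^m)\le\rho$. The true joint law conditioned on $\mathcal E$ has divergence from $\mathbb Q$ equal to
$$
\log(1/\eta)+\mathbb E[\mathrm{KL}(P\|Q_{U^m})\mid\mathcal E]\le\log(1/\eta)+\rho/\eta.
$$
Apply change of measure to $\lambda G_\theta$, use (11), and optimize over $\lambda>0$. ∎

**Theorem 3 (A Ceiling with Vanishing Capacity Term).** Let $\delta,\eta\in(0,1)$.

(a) Under Assumption 2, $\ \mathbb E\,\mathrm{gap}(\theta)\le\Gamma+\sqrt{\rho/(2m)}$.

(b) Under Assumption 2, with probability at least $1-\delta-\eta$,
$$
\mathbb E_{\theta\sim P}\,\mathrm{gap}(\theta)\le\Gamma+\sqrt{\frac{\log(1/\delta)}{2m}}+\sqrt{\frac{\rho/\eta+\log(1/\eta)}{2m}}.
$$

(c) For any latent prior, with probability at least $1-\delta-\eta$ over $(U^m,\mathcal D)$, all posteriors $P$ simultaneously satisfy
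$$
\mathbb E_{\theta\sim P}\,\mathrm{gap}(\theta)\le\Gamma+\sqrt{\frac{\log(1/\delta)}{2m}}+\sqrt{\frac{\mathrm{KL}(P\|Q_{U^m})+\log(\sqrt m/\eta)}{2(m-1)}}.
$$

*Proof.* Part (a) follows from (8), Lemma 2, and Lemma 3 applied to the sure event.

Changing one $U_i$ changes $T$ by at most $1/m$. By McDiarmid's inequality, $T\le\Gamma+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. It remains to bound $\mathbb E_PG_\theta$.

For (b), suppose that $\mathcal E=\{\mathbb E_PG_\theta>\omega(\eta)\}$ had probability $\eta'\ge\eta$. Since $\omega$ is decreasing, Lemma 3 would give $\omega(\eta)<\mathbb E[G_\theta\mid\mathcal E]\le\omega(\eta')\le\omega(\eta)$, a contradiction.

For (c), average (11) over $\lambda\sim\mathcal N(0,4(m-1))$ to obtain $\mathbb E_{\mathbb Q}e^{2(m-1)G_\theta^2}\le\sqrt m$. By Markov's inequality, $\int e^{2(m-1)G_\theta^2}\,dQ_{U^m}\le\sqrt m/\eta$ with probability at least $1-\eta$. On this event, change of measure and Jensen's inequality give the claim for every $P$. ∎

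**Remark 3 (Why the KL Term Had to Change).** The estimate $m\kappa+\rho$ cannot be improved. Take $S$ constant, $Y=H$ a function of $U$, and $\theta=\mathcal D$. Then $\rho=0$, $I(\mathcal D;\theta)=m\kappa$ and $I(Z_i;\theta)=\kappa$. The bounds of Xu and Raginsky (2017) and Bu et al. (2020) both equal $\sqrt{\kappa/2}$ here, while Theorem 3 gives $\Gamma\to0$.

## 6 The Sharp Alignment Performance Interval

### 6.1 Capacity-Coupled Bounds

**Theorem 4 (Main Interval).** Under Assumptions 1 and 2, with the canonical loss,
$$
(\varepsilon+\Delta)\Big(1-\frac1M-\mathbb E\,A_M\big(C_{\rm cog}(S),C_{\rm art}(S)\big)\Big)\ \le\ \mathbb E\,R(\pi_\theta)\ \le\ \mathbb E\,\widehat R_m(\theta)+\Gamma+\sqrt{\frac\rho{2m}},
$$
where $\Gamma$ is given by (9) with $\tau=\tau_{m,M}$ and $\kappa=\bar C$. The floor holds for each individual decoder and is at least the right side of (1). The ceiling also holds in the high-probability forms of Theorem 3.

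*Proof.* Combine Lemma 1 with Theorems 1 and 3. By (4), $\frac1M+F_M(c)\le\min\{1,(c+\log2)/\log M\}$. Averaging over $S$ gives the comparison with (1). ∎

If the prototypes depend on $S$, as Cao also permits, the same proof applies with $\tau=1$ and $\kappa=\bar C+I(U;S)$.

### 6.2 The Optimal Width

Theorem 1 shows that the floor is tight in the worst case. To state the analogue for the ceiling, let $\mathsf W(m,M,\kappa,\rho)$ be the supremum of $\mathbb E[R(\pi_\theta)-\widehat R_m(\theta)]$ over all tasks, cascades and learners that satisfy the hypotheses of Theorem 4 with $\bar C\le\kappa$. Put
$$
N=\min\{m,M\},\qquad r=\min\{1,\kappa/\log N\}.
$$

**Theorem 5 (Optimal Width).**

(a) For all $m,M\ge2$, $\kappa\ge0$ and $\rho\ge1$,
$$
\frac{\Phi}{42}\le\mathsf W\le\min\Big\{1,\ \Gamma+\sqrt{\frac\rho{2m}}\Big\}\le5\Phi,\qquad\Phi=r\sqrt{\frac Nm}+\min\Big\{1,\sqrt{\frac\rho m}\Big\}.
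$$

(b) Consider any parameter sequence with $N\to\infty$, $\liminf\kappa>0$ and $0\le\rho=o(m)$. If $r\to0$ or $\rho=o(N)$, then
$$
\mathsf W\ \sim\ \Gamma+\sqrt{\frac\rho{2m}}\ \sim\ \tau_{m,M}\,r+\sqrt{\frac\rho{2m}}.
$$

The proof is in Appendix D.

### 6.3 Scope and Limitations

Optimality is meant in the worst case over the model, and a particular loss may allow a smaller gap. The constants $36$, $42$ and $5$ are not optimized. As in the original model, each sample has a fresh latent value and the decoder acts on one report.

For small $m\kappa$, expression (2) can be smaller than our expected-gap bound, and one may use the minimum of the two. This does not happen once $m\kappa\ge3\cdot10^4$ and (2) is below $1$. In that case (2) exceeds $\sqrt{\rho/(2m)}$ by at least $\kappa/4$, while $t=e^6$ gives $\Gamma<\kappa/4$.

Cao (2025) states the underlying PAC–Bayes inequality without the usual logarithmic term in $m$ (compare Maurer, 2004). We neither use nor establish that form.

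## 7 Implications for Alignment Design

### 7.1 Implication I: Labels Remove the Capacity Term from the Ceiling

**Corollary 1.** For every source and observable loss, Assumption 2 implies
$$
\mathbb E\,\mathrm{gap}(\theta)\le\frac{2\kappa}{\log m}+\frac{\sqrt{\kappa/2}}{m^{1/4}}+\sqrt{\frac\rho{2m}}.
$$

*Proof.* Take $t=\sqrt m$ in (9). ∎

More labels leave the floor unchanged, but they drive this bound to zero whenever $\rho=o(m)$. By Theorem 5, the worst-case capacity term decays like $1/\log m$ until $m$ reaches $M$, and like $m^{-1/2}$ afterward.

### 7.2 Implication II: Capacity Requirements Multiply

**Corollary 2.** Under Assumption 1, suppose that $R(\pi)\le(\varepsilon+\Delta)(1-1/M-v)$ for some $v>0$. Then
$$
\mathbb E\,C_{\rm cog}(S)\cdot\mathbb E\,C_{\rm art}(S)\ge v^2/\sigma_M^2\ge\tfrac12v^2\log(1+M).
$$

*Proof.* Lemma 1 and Theorem 1 give $v\le\sigma_M\,\mathbb E\sqrt{C_{\rm cog}C_{\rm art}}$. Apply Cauchy–Schwarz. ∎

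For binary preferences with equal capacities, an advantage $v$ requires at least $v$ nats per stage. One-stage Fano requires only about $2v^2$ for small $v$.

### 7.3 Implication III: Overfitting Requires Residual Information

**Corollary 3.** Every learner satisfies
$$
I(\mathcal D;\theta\mid U^m)\ge2m\,\big(\mathbb E\,\mathrm{gap}(\theta)-\Gamma\big)_+^2.
$$

*Proof.* Rearrange Theorem 3(a). ∎

Cao (2025) interprets overfitting as the learning of residual channel structure. Expression (2) forces that conclusion only for gaps above $\sqrt{\kappa/2}$. At fixed $\kappa$, Corollary 3 forces it for every persistent positive gap, with residual information linear in $m$.

## 8 Conclusion

We determined both ends of the Alignment Performance Interval up to universal constants in the advantage and the width, and found their exact asymptotics in the regimes of Theorems 2 and 5. The floor depends on both stages of the human channel. The ceiling depends on capacity through a covering term that vanishes with the sample size. The exact value of $V_M$ for general finite $M$ remains open, as does the optimal width under adaptive or repeated queries.

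## Appendix A. Achievability in Theorem 1

A chain is specified by the law of $H$ and the conditional laws $p,q$, subject to $\mathbb Ep=\mathbf u$.

### A.1 A Family of Cascades

Fix an integer $2\le K\le M$, a weight $w\in(0,1)$, and $x,y\in[0,1]$. Let $\mathbf u_K$ be uniform on $[K]$. Let $H$ equal each $h\in[K]$ with probability $w/K$, and equal $0$ otherwise. Put
$$
p^{h}=(1-x)\mathbf u+x\delta_h,\quad q^{h}=(1-y)\mathbf u_K+y\delta_h,\quad p^{0}=\mathbf u+\frac{wx}{1-w}(\mathbf u-\mathbf u_K),\quad q^{0}=\mathbf u_K.
$$
Whenever $p^0\ge0$, this is a valid chain with $\bar q=\mathbf u_K$. By (6), its advantage is $wxy(1-1/K)$.

For $x<1$ we have $\mathrm{KL}(p^h\|\mathbf u)=x\log(1+(M-1)x)-(1-x)\mathrm{KL}(\mathbf u\|p^h)$. Hence $\mathrm{KL}(p^h\|\mathbf u)\le x\log(1+Mx)$, which also holds at $x=1$. Likewise, $\mathrm{KL}(q^h\|\mathbf u_K)\le y\log(1+Ky)$.

Now let $w\le1/2$ and $K=\max\{2,\lceil2wxM\rceil\}$. Then $K\le M$ and $p^0\ge0$. Bounding KL by the chi-squared divergence gives
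$$
(1-w)\,\mathrm{KL}(p^0\|\mathbf u)\le\frac{2(wx)^2M}{K}\le wx\min\{1,Mx\}\le2wx\log(1+Mx).
$$
The advantage is at least $wxy/2$, and
$$
I(J;H)\le3wx\log(1+Mx),\qquad I(H;\hat J)\le wy\log(1+2y+2Mwxy). \tag{12}
$$

### A.2 The Factor 36

Let $A=A_M(c_1,c_2)$ and $s=MA$. We may assume $A>0$. The three entries of (5) imply, in order,
$$
\min\{c_1,c_2\}\ge\tfrac A2\log(1+s),\qquad c_1c_2\ge\tfrac{A^2}2\log(1+M),\qquad c_1\ge\tfrac A2\log(1+s/c_2). \tag{13}
$$
For the first, use $\mathrm{kl}(\frac1M+A\|\frac1M)\ge\psi(1+s)/M$ and $\psi(1+s)=\int_0^s\log(1+v)\,dv\ge\frac s2\log(1+s)$. The second follows from the bound on $\sigma_M$. For the third, choose $\beta$ with $\sinh\beta=s/c_2$, and use $\cosh\beta-1\le\frac\beta2\sinh\beta$ and $\beta\ge\log(1+s/c_2)$.

In each case below $wxy=A/18$, so the advantage is at least $A/36$. We check feasibility using (12) and (13).

*Case $c_2\le A$.* Take $x=1$, $y=c_2/A$ and $w=A^2/(18c_2)$. Since $c_2\ge\frac A2\log(1+2A)\ge A^2/2$, we have $w\le1/9$. Then
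$$
I(J;H)\le3w\log(1+M)\le c_1/3,\qquad I(H;\hat J)\le\tfrac A{18}\big(2y+\log(1+s)\big)\le\tfrac{4}{18}c_2.
$$

*Case $c_2>A$.* Put $l=\log(3+s)$ and $w_0=\max\{A,\min\{1,c_2/l\}\}$. Take $y=1$, $w=w_0/18$ and $x=A/w_0$. Since $Al\le A\log3+A\log(1+s)\le4c_2$,
$$
I(H;\hat J)\le wl\le\max\{Al,c_2\}/18\le c_2.
$$
Next, $Mx=s/w_0\le\max\{s,ls/c_2\}$ and $l\le2(1+s)$. Hence $1+Mx\le(1+s)(1+s/c_2)^2$, and
$$
I(J;H)\le\tfrac A6\big(\log(1+s)+2\log(1+s/c_2)\big)\le c_1.
$$

### A.3 Sharpness of $\sigma_M$

Suppose that $V_M(c_1,c_2)\le\sigma\sqrt{c_1c_2}$ for all $c_1,c_2$. Fix a law $p$ on $[M]$ with $p_1>p_2$. Let $p^+=p$, and let $p^-$ be $p$ with its first two coordinates exchanged.

Let $H=\pm$ with probability $w/2$ each, and $H=0$ otherwise. For small $w$, choose $p^0=\mathbf u+O(w)$ so that $J$ is uniform. On the symbols $\{1,2\}$, take $q^\pm=(\frac12\pm\xi,\frac12\mp\xi)$ and $q^0=(\frac12,\frac12)$. The advantage is $w\xi(p_1-p_2)$, and
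$$
I(J;H)=w\,\mathrm{KL}(p\|\mathbf u)+O(w^2),\qquad I(H;\hat J)=w\big(2\xi^2+O(\xi^4)\big).
$$
Letting $w,\xi\to0$ gives $(p_1-p_2)^2\le2\sigma^2\,\mathrm{KL}(p\|\mathbf u)$. As in the duality of Bobkov and Götze (1999), it follows that for $\lambda>0$,
$$
\Lambda(\lambda)=\sup_p\{\lambda(p_1-p_2)-\mathrm{KL}(p\|\mathbf u)\}\le\sigma^2\lambda^2/2.
$$
Thus $\sigma\ge\sigma_M$. ∎

## Appendix B. Proof of Theorem 2

Write $L=\log M$ and $\mathsf P=\Pr\{\hat J=J\}=\mathbb E\langle p,q\rangle$. Fix $\gamma\in\mathbb R$ and $z\in(0,1)$. Put $\beta=L+\gamma$, which is positive for large $M$. By convexity,
$$
e^{\beta v}-1\le ve^\beta\quad(0\le v\le1),\qquad e^{\beta v}-1\le ve^{\beta z}/z\quad(0\le v\le z). \tag{14}
$$
In the converses, all error terms are uniform over feasible chains. We use that $\beta\mathsf P\le aL+B+o(1)$, for a constant $B$, implies $\mathsf P\le a+(B-a\gamma+o(1))/L$. We also use
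$$
\inf_\gamma\{b\log(1+e^\gamma)-a\gamma\}=b\,h_2(a/b). \tag{15}
$$

**Converse for $\alpha_1\le\alpha_2$.** Put $\tilde q_j=q_j\mathbf 1\{\bar q_j\le L^2/M\}$. At most $M/L^2$ indices are removed and $J$ is uniform, so $\mathsf P\le\mathbb E\langle p,\tilde q\rangle+L^{-2}$.

Let $\mathcal E=\{\max_j\tilde q_j\ge z\}$. On $\mathcal E$, data processing and (4) give $\mathrm{KL}(q\|\bar q)\ge z\log(M/L^2)-\log2$. By Markov's inequality, $\Pr(\mathcal E)\le b/z+o(1)$.

Change of measure gives
$$
\beta\langle p,\tilde q\rangle\le\mathrm{KL}(p\|\mathbf u)+\log(1+X),\qquad X=\frac1M\sum_j(e^{\beta\tilde q_j}-1).
$$
By (14), $X\le e^\gamma$ always, and $X\le e^{\beta z}/(zM)=o(1)$ off $\mathcal E$. Therefore
$$
\beta\mathsf P\le aL+(b/z)\log(1+e^\gamma)+o(1).
$$
Let $M\to\infty$, then $z\to1$, and apply (15).

**Converse for $\alpha_1>\alpha_2$.** Let $\mathcal E=\{\max_jp_j\ge z\}$. On $\mathcal E$ we have $\mathrm{KL}(p\|\mathbf u)\ge zL-\log2$, so again $\Pr(\mathcal E)\le b/z+o(1)$. Now use
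$$
\beta\langle p,q\rangle\le\mathrm{KL}(q\|\bar q)+\log(1+X),\qquad X=\sum_j\bar q_j(e^{\beta p_j}-1).
$$
Since $\mathbb E\langle\bar q,p\rangle=1/M$, (14) gives $\mathbb EX\le e^\gamma$ and $\mathbb E[X\mathbf 1_{\mathcal E^c}]=o(1)$. Jensen's inequality gives
$$
\mathbb E[\mathbf 1_{\mathcal E}\log(1+X)]\le\Pr(\mathcal E)\log\big(1+e^\gamma/\Pr(\mathcal E)\big).
$$
The right side increases with $\Pr(\mathcal E)$, so
$$
\beta\mathsf P\le aL+(b/z)\log(1+ze^\gamma/b)+o(1).
$$
Let $M\to\infty$, then $z\to1$. Substituting $\gamma=\gamma'+\log b$ and applying (15) gives the coefficient $b\,h_2(a/b)+a\log(1/b)$.

**Achievability.** We use the family of A.1 and the expansion $\mathrm{kl}(v\|1/K)=v\log K-h_2(v)+O(1/K)$.

For $\alpha_1\le\alpha_2$, take $K=M$, $w=b$ and $y=1$. Then $p^0=\mathbf u$ and $I(H;\hat J)=bL$. With $v=x+(1-x)/M$, choose $x$ so that $I(J;H)=b\,\mathrm{kl}(v\|1/M)=aL$. Then $v\to a/b$ and $\mathsf P=bv+O(1/M)$. Hence
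$$
\mathsf PL=aL+b\,h_2(a/b)+o(1).
$$

For $\alpha_1>\alpha_2$, take $K=\lfloor(b-1/L)M\rfloor$, $w=K/M$ and $x=1$. Then $H=J\,\mathbf 1\{J\le K\}$, so $I(J;H)\le wL+1\le bL$. With $v=y+(1-y)/K$, choose $y$ so that $I(H;\hat J)=w\,\mathrm{kl}(v\|1/K)=aL$. This is possible for large $M$ because $a<b$. Then $\mathsf P=wv$, with $w\to b$ and $v\to a/b$. Since $\log K=L+\log w$,
$$
\mathsf PL=aL+b\,h_2(a/b)-a\log b+o(1).\qquad∎
$$

## Appendix C. Binomial Estimates

For $0<\nu\le1/2$,
$$
\tfrac18\min\{1,(m\nu)^{-1/2}\}\le\tau(m,\nu)\le\min\{1,(m\nu)^{-1/2}\},\qquad\tau(m,\nu)\ge1-m\nu. \tag{16}
$$
Sharper estimates are known (Berend and Kontorovich, 2013). We include a proof of these for completeness.

Let $X=\mathrm{Bin}(m,\nu)-m\nu$ and $v=\mathbb EX^2=m\nu(1-\nu)$. The upper bound follows from $\mathbb E|X|\le\min\{2m\nu,\sqrt v\}$. Since $\mathbb EX^4\le v+3v^2$, Hölder's inequality gives
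$$
\mathbb E|X|\ge\frac{v^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac v{\sqrt{1+3v}},
$$
which yields the first lower bound. Finally, $\tau(m,\nu)=\mathbb E\big(1-\mathrm{Bin}(m,\nu)/(m\nu)\big)_+\ge(1-\nu)^m\ge1-m\nu$.

## Appendix D. Proof of Theorem 5

### D.1 An Extremal Learner

**Lemma 4.** Let $n\ge1$ and $k\ge0$ be integers with $\nu=n/M\le1$ and $p=k\nu\le1$. Let $\gamma\in[0,\frac12]$. If $p\log(e/\nu)\le\kappa$ and $m\,\mathrm{kl}(\frac12-\gamma\|\frac12)\le\rho$, then
$$
\mathsf W\ge p\,\tau(m,\nu)+(1-p)\gamma.
$$

*Proof.* We specify a task, a channel and a learner.

*Task.* Let $U$ be uniform on $[M]$ and let $S$ be constant. The actions are the labels in $[M]$, with 0–1 loss, and two further actions with constant losses $\Delta\in(0,1)$ and $1$. Assumption 1 holds with $\varepsilon=0$.

*Channel.* Put $H=\lceil U/n\rceil$ if $U\le kn$, and $H=0$ otherwise. If $H\ne0$, report the *block symbol* $Y=H$. If $H=0$, report one of $B$ separate *noise symbols*, chosen uniformly. Both stage informations equal the entropy of $H$, which is
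$$
p\log\frac1\nu+(1-p)\log\frac1{1-p}\le p\log\frac e\nu\le\kappa.
$$

*Learner.* Let $\hat\mu$ be the empirical law of the reports. The parameter has one bit $\theta_y$ for each symbol $y$. For a block symbol, set $\theta_y=\mathbf 1\{\hat\mu_y<\nu\}$. For the noise symbols, draw the bits independently with means $\frac12-\gamma\mathbf 1\{\hat\mu_y>0\}$. On report $y$, the decoder takes the action of constant loss $1$ if $\theta_y=1$, and the action of constant loss $\Delta$ otherwise.

The block bits are functions of $U^m$. Let $Q_{U^m}$ fix those bits and make all noise bits independent and fair. At most $m$ noise symbols are observed, so
$$
I(\mathcal D;\theta\mid U^m)\le\mathbb E\,\mathrm{KL}(P\|Q_{U^m})\le m\,\mathrm{kl}(\tfrac12-\gamma\|\tfrac12)\le\rho.
$$

Under the canonical loss, the gap equals $(1-\Delta)\sum_y(\mu_y-\hat\mu_y)\theta_y$. The block symbols contribute $k\,\mathbb E(\nu-\hat\mu_1)_+=p\,\tau(m,\nu)$ to the expected sum. The noise symbols contribute
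$$
\gamma\,\mathbb E\sum_{y\text{ noise}}(\hat\mu_y-\mu_y)\mathbf 1\{\hat\mu_y>0\}\ge\gamma(1-p)(1-m/B).
$$
Let $B\to\infty$ and $\Delta\to0$. ∎

Keeping the margin fixed at $\Delta=1/2$ loses only a factor of two.

### D.2 Part (a)

*Upper bounds.* The middle inequality follows from Theorem 4, since $\Gamma$ is nondecreasing in $\kappa$ and the gap is at most $1$.

If $\kappa\ge\log N$, then $\Gamma\le\tau_{m,M}\le r\sqrt{N/m}$. Otherwise take $t=N^{1/4}$, so that $t\kappa=rN^{1/4}\log N\le4r\sqrt N$. Using $\sqrt{t\kappa/2}\le\frac12+t\kappa/4$, we obtain
$$
\Gamma\le5r\sqrt{N/m}+\frac1{2\sqrt m}.
$$
This proves the last inequality for $1\le\rho\le m$. For $\rho>m$, it holds because $\Phi\ge1$.

*Lower bound.* First apply Lemma 4 with $k=0$ and $\gamma=\frac12\min\{1,\sqrt{\rho/m}\}$. This choice is admissible because $\mathrm{kl}(\frac12-\gamma\|\frac12)\le4\gamma^2$. It gives
$$
\mathsf W\ge\tfrac12\min\{1,\sqrt{\rho/m}\}\ge\frac1{2\sqrt m}. \tag{17}
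$$

Next take $\gamma=0$ and $n=\lfloor M/N\rfloor$, so that $1/(2N)\le\nu\le1/N$. Then $\log(e/\nu)\le\log(2eN)\le4\log N$, so $k=\lfloor r/(4\nu)\rfloor$ is admissible. We have $p\ge r/4-1/N$, and (16) gives
$$
\mathsf W\ge\frac r{32}\sqrt{\frac Nm}-\frac1{8\sqrt m}.
$$
Together with (17), this yields $r\sqrt{N/m}\le40\,\mathsf W$, and hence $\Phi\le42\,\mathsf W$.

### D.3 Part (b)

*Upper bound.* If $\kappa\ge\log N$, then $\Gamma\le\tau_{m,M}=\tau_{m,M}r$. Otherwise take $t=N/\log^4N$ in (9). The first term is $(1+o(1))\tau_{m,M}r$. By (16), the ratio of the second term to $\tau_{m,M}r$ is at most $8/(\sqrt{2\kappa}\log N)$, which tends to zero. Thus $\Gamma\le(1+o(1))\tau_{m,M}r$.

*Lower bound.* Take $n=\max\{1,\lfloor M/(m\log m)\rfloor\}$.

- If $M\le m\log m$, then $\nu=1/M$ and $\tau(m,\nu)=\tau_{m,M}$.
- Otherwise $m\nu\le1/\log m$, and (16) gives $\tau(m,\nu)\ge(1-1/\log m)\,\tau_{m,M}$.

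In both cases, $N\le1/\nu\le2N\log N$ for large $N$.

Let $p$ be the largest multiple of $\nu$ not exceeding $\min\{1,\kappa/\log(e/\nu)\}$. Then $p\le r$. Also $p=(1-o(1))r$, because $\log(e/\nu)\sim\log N$ and $\nu\le1/N=o(r)$.

Choose $\gamma$ with $m\,\mathrm{kl}(\frac12-\gamma\|\frac12)=\rho$. Since $\rho=o(m)$, we have $\gamma=(1-o(1))\sqrt{\rho/(2m)}$. Lemma 4 gives
$$
\mathsf W\ge(1-o(1))\Big(\tau_{m,M}\,r+(1-r)\sqrt{\frac\rho{2m}}\Big).
$$
The missing term $r\sqrt{\rho/(2m)}$ is negligible relative to $\sqrt{\rho/(2m)}$ when $r\to0$. By (16), it is negligible relative to $\tau_{m,M}r$ when $\rho=o(N)$. Combining this with $\mathsf W\le\Gamma+\sqrt{\rho/(2m)}$ completes the proof. ∎
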